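\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Segmentation of Any Union of Subspaces\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On noiseless data, Low-Rank Representation (LRR) has a closed-form solution, and this solution is block diagonal only
when the underlying subspaces are independent. We show that exact segmentation is possible with no assumption on how
the subspaces are placed. Let the data be drawn from
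\[
\sum_{j=1}^k w_j\,\cN(0,\Sigma_j),\qquad \mathrm{range}(\Sigma_j)=\cS_j,
\]
where $\cS_1,\dots,\cS_k\subseteq\R^D$ are any distinct subspaces, the weights are at least $k^{-O(1)}$, and the nonzero
eigenvalues of the unknown covariances lie between two fixed constants. Then $D^{O(1)}k^{O(\log k)}$ samples and
arithmetic operations suffice to recover every subspace and every label. The subspaces may differ in a single
dimension, be nested, or meet at arbitrarily small angles. The previous general bound with a fixed power of $D$ was
triply exponential in $k$. The proof rests on a lemma that extracts, from the characteristic function of the data, a
direction along which the least variance among the components decreases.
\end{abstract}

\section{Introduction}
Motion trajectories, face images and many other data are modelled by a union of linear subspaces
$\cS_1,\dots,\cS_k\subseteq\R^D$. Given a matrix $X$ whose columns lie in this union, one wants to find the subspaces
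and to tell which column came from which. LRR \cite{lrr} approaches this task through the convex problem
\begin{equation}\label{eq:lrr}
\min_Z\ \norm{Z}_*,\qquad\text{s.t.}\qquad X=AZ,
\end{equation}
with a dictionary $A$. Liu, Sun and Yan \cite{lsy} proved that the minimizer is unique and found it in closed form. It
equals $A^\dagger X$. For $A=X$ it is the shape interaction matrix \cite{ck}, which is block diagonal when the subspaces
are \emph{independent}, that is, when $\dim\sum_j\cS_j=\sum_j\dim\cS_j$.

The closed form also marks the limit of this approach. Suppose the data span each $\cS_j$, and columns of $A^\dagger X$
that come from different subspaces have disjoint supports. Then the spaces $A^\dagger\cS_j$ are orthogonal. Since
$A^\dagger$ is injective on the range of $A$, the $\cS_j$ are independent. So no dictionary gives a block structure for
two intersecting subspaces, or for more than $D$ subspaces. This leaves the question of whether noiseless data can be
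segmented efficiently when the subspaces are placed arbitrarily.

We study the question for Gaussian data. Let $\cS_1,\dots,\cS_k$ be distinct and nonzero, and let $K_j$ be the orthogonal
projector onto $\cS_j^\perp$. The $N$ columns of $X$ are independent samples from $\mu=\sum_jw_j\,\cN(0,\Sigma_j)$, and
the problem is:
\begin{equation}\label{eq:problem}
\text{find all $\cS_j$ and all labels, given that}\quad
w_j\ge\alpha,\quad \kappa^{-1}(I-K_j)\preceq\Sigma_j\preceq I-K_j .
\end{equation}
Only $X$ and the numbers $\alpha\le1/2$ and $\kappa\ge1$ are known. Note that $k\le1/\alpha$. The case $\kappa=1$ is the
usual model of isotropic data on each subspace.

Polynomial-time methods need the subspaces to be well apart. Sparse subspace clustering is analyzed under a bound on
their affinity \cite{sc}. The polynomial-time estimators of \cite{bk,dklpp} have Frobenius error
$\mathrm{poly}(1/\alpha)$, so they do not resolve subspaces that differ in few dimensions. Methods for arbitrary
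subspaces are much more expensive. Generalized PCA \cite{gpca} fits polynomials of degree $k$ in $D$ variables, and
RANSAC \cite{ransac} takes about $\alpha^{-\dim\cS_j}$ trials. The high-accuracy algorithm of \cite{bk} takes time
$D^{\mathrm{poly}(1/\alpha)}$. Anderson, Bafna, Buhai, Kothari and Steurer \cite{abbks} obtained time
$D^{O(1)}\exp\exp\exp\widetilde O(\alpha^{-2})$, with no bound on $\kappa$. More is known for hyperplanes and for
mixtures of linear regressions, under a separation assumption. For isotropic data there are subexponential \cite{cls}
and quasi-polynomial \cite{dk} algorithms. For unknown well-conditioned covariances, the bound of \cite{ll} is
exponential in $k^2$.

We solve problem \eqref{eq:problem} at a cost that is a fixed polynomial in $D$ times a quasi-polynomial in $1/\alpha$,
for every bounded $\kappa$. The cost does not depend on the angles at all. To our knowledge, no quasi-polynomial
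algorithm for arbitrary subspaces was known even for $\kappa=1$.

Three ideas are taken from earlier work. Decreasing the least variance of a one-dimensional projection is the strategy
of \cite{ll}, and \cite{cls} measures this variance by Fourier analysis. Our rounding lemma adapts the one in
\cite{bks}. Our dimension reduction uses the Hessian identity of \cite[Proposition 2.4]{abbks}. The new ingredients are
a tilted moment tensor that reveals a descent direction when the covariances are unknown, a relaxation over projectors
that starts the descent in any codimension, and a stopping rule that makes the number of steps independent of the
angles.

\section{A Quasi-Polynomial Solution to Problem \eqref{eq:problem}}
Since the angles may be arbitrarily small, we work in exact real arithmetic. Elementary functions and random numbers
have unit cost, and an SVD has polynomial cost. Throughout, $\ell=\log(2/\alpha)$, and $O(\cdot)$ hides absolute
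constants.

\begin{theorem}[Exact segmentation]\label{thm}
There are an absolute constant $C$ and a randomized algorithm with the following property. For any distinct nonzero
subspaces $\cS_1,\dots,\cS_k\subseteq\R^D$ and any $\mu$ as in \eqref{eq:problem}, if
\[
N\ \ge\ N_0:=\big\lceil D^{C}\exp(C\kappa^3\ell^2)\big\rceil,
\]
then with probability at least $0.9$ the algorithm returns $k$, a basis of each $\cS_j$, and the correct label of every
column of $X$. It uses $O(D^2N/\alpha)$ operations.
\end{theorem}

One of the subspaces may be $\R^D$ itself, which models Gaussian outliers. We record two other special cases. The first
is the semi-random model of \cite{sc}. It reduces to $\kappa=1$ when each column is multiplied by an independent
$\chi_d$ variable.

\begin{corollary}
Let $k\ge2$ and $d$ be given. Suppose each column is uniform on the unit sphere of one of $k$ distinct $d$-dimensional
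subspaces, chosen uniformly. Then $D^{O(1)}k^{O(\log k)}$ columns and operations suffice for exact segmentation with
probability at least $0.9$.
\end{corollary}

The second is mixed linear regression with unknown covariances. It follows by applying the theorem to $(x,y)/\sqrt2$,
with $2\kappa$ in place of $\kappa$.

\begin{corollary}
Suppose that with probability $w_j\ge\alpha$ we observe $x\sim\cN(0,C_j)$ and $y=\ip{\beta_j}{x}$. Here the
$\beta_j\in\R^D$ are distinct, $\norm{\beta_j}\le1$, and the unknown $C_j$ satisfy $\kappa^{-1}I\preceq C_j\preceq I$.
Then, with probability at least $0.9$, all $\beta_j$ can be found exactly using $D^{O(1)}\exp(O(\kappa^3\ell^2))$ samples
and operations.
\end{corollary}

Six lemmas prepare the proof of Theorem \ref{thm}. We write
\begin{gather*}
q_j(v)=v^T\Sigma_jv,\qquad q(v)=\min_jq_j(v),\qquad R_j=I-\Sigma_j,\\
\bar\Sigma=\sum_jw_j\Sigma_j,\qquad \Delta_j=\Sigma_j-\bar\Sigma,\qquad
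\eta=\frac1{8\kappa},\qquad \tau_*=\frac1{256\kappa}.
\end{gather*}
The aim is to find $v$ for which $q(v)$ is far smaller than $\max_jq_j(v)$. A threshold on $|\ip vx|$ then divides the
components into two groups, and we recurse. Our information comes from the tensors
\begin{equation}\label{eq:M}
M(v)=\sum_jw_j\,e^{-q_j(v)/2}\ \E_{y\sim\cN(\Sigma_jv,\,R_j)}\,y^{\otimes2t}.
\end{equation}
Their weights are positive and favor the components with the least $q_j(v)$.

We optimize these tensors by a sum-of-squares relaxation. Let $V\subseteq\R^D$ be a subspace of dimension at most $n$,
where $n\ge2$, and let $\cH$ be one of the following sets.
\begin{itemize}
\item[(a)] The unit sphere of $V$. For $h\in\cH$ put $h^{(t)}=h^{\otimes2t}$.
\item[(b)] The set of matrices $h=Q/\sqrt r$, where $Q$ is an orthogonal projector of a fixed rank $r$ with range in
$V$. Put $h^{(t)}=h^{\otimes t}$.
\end{itemize}
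In both cases $h$ is a unit vector of a Euclidean space, $\R^D$ or $\R^{D\times D}$, and $h^{(t)}$ is a tensor of order
$2t$. Set $F_v(h)=\ip{M(v)}{h^{(t)}}$.

A \emph{pseudo-expectation} is a linear functional $\pE$ on the polynomial functions on $\cH$ of degree at most $4t$,
with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le2t$. We write $f\sqsubseteq g$ if $g-f$ is, on $\cH$, a sum of such
squares. Then $\pE f\le\pE g$. We use two rules.
\begin{itemize}
\item Relations $0\sqsubseteq f_i\sqsubseteq g_i$ may be multiplied. In every such product below, the polynomials being
squared have degree at most $t$.
\item Let $P$ be an orthogonal projector and $\zeta=\norm{(I-P)h}^2$. If a polynomial $\phi$ of degree at most $t+1$ is
nonnegative on $[0,1]$, then $0\sqsubseteq\phi(\zeta)$.
\end{itemize}
The second rule holds because $1-\zeta=\norm{Ph}^2$ and, by the Markov--Luk\'acs theorem \cite{szego},
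$\phi(\zeta)$ has the form $f^2+\zeta(1-\zeta)g^2$ or $\zeta f^2+(1-\zeta)g^2$, with no term of degree above $\deg\phi$.

\begin{lemma}\label{lem:opt}
Given $v$, $t$, $\cH$ and $\epsilon,p\in(0,1)$, one can find, with probability at least $1-p$, a pseudo-expectation with
\[
\pE F_v\ge\max_{\cH}F_v-\epsilon\,t^t,
\]
using $(Dn^t/\epsilon p)^{O(1)}$ samples from $\mu$ and operations.
\end{lemma}
\begin{proof}
Let $x\sim\cN(0,\Sigma_j)$ and $\xi\sim\cN(0,I)$ be independent. For $u\in\R^D$,
\[
\E\,e^{\mathrm i\ip vx}e^{\ip{u}{\xi-\mathrm ix}}
=e^{\norm u^2/2-q_j(v-u)/2}=e^{-q_j(v)/2}\,e^{\ip{\Sigma_jv}{u}+u^TR_ju/2}.
\]
Comparing Taylor coefficients gives $M(v)=\E\,e^{\mathrm i\ip vx}(\xi-\mathrm ix)^{\otimes2t}$ for $x\sim\mu$. Only the
projection to $V^{\otimes2t}$ matters. The projected random tensor has mean squared norm at most
$\E(\chi^2_{2n})^{2t}\le(6nt)^{2t}$. By Chebyshev's inequality, the real part of an average of
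$9(6n)^{2t}/(\epsilon^2p)$ samples has Frobenius error at most $\epsilon t^t/3$, with probability at least $1-p$.
Every pseudo-expectation satisfies $\norm{\pE h^{(t)}}_F^2\le\pE\norm{h^{(t)}}_F^2=1$, so the error changes $\pE F_v$ by
at most $\epsilon t^t/3$. Point evaluations are pseudo-expectations. Hence it suffices to maximize the estimated
objective to within $\epsilon t^t/3$.

This is a semidefinite program of size $n^{O(t)}$ in the matrix $(\pE f_af_b)$, where $(f_a)$ is a basis of the
functions of degree at most $2t$. The orthogonal group of $V$ acts transitively on $\cH$. Take the basis orthonormal
for the invariant measure, whose moments are found by projecting the tensor powers of one point of $\cH$ onto the
invariant tensors. Then the identity matrix is feasible. Also $\sum_af_a^2$ is constant, so all feasible matrices have
the same trace. The program is therefore bounded and has a known central point. An interior-point method \cite{nn}
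returns a feasible solution of the required accuracy within the stated time.
\end{proof}

\begin{lemma}\label{lem:round}
Let $P$ be an orthogonal projector of rank at most $t$, and let $\zeta=\norm{(I-P)h}^2$. Suppose $0<a\le1/3$, $\delta>0$
and
\[
\pE(1-a\zeta)^t>e^{-a\delta t}.
\]
For a standard Gaussian $g$, put $Y_g=\pE\big[\ip gh^{2t}hh^T\big]$. With probability at least $2^{-O(t)}$, every
orthonormal eigenbasis of $Y_g$ contains a vector $y$ with $\norm{(I-P)y}^2<\delta$.
\end{lemma}
\begin{proof}
Put $W=(1-a\zeta)^t$ and $\beta=e^{-a\delta t}$. For real $\zeta\in[0,1]$,
\[
at(\delta-\zeta)W\ \ge\ W\log(W/\beta)\ \ge\ W-\beta .
\]
The two ends are polynomials in $\zeta$, so the second rule gives $\pE[(\delta-\zeta)W]>0$.

Let $\Phi(g)=\pE[\ip gh^{2t}(\delta-\zeta)]$. If $(\lambda_m,y_m)$ are the eigenpairs of $Y_g\succeq0$, then
$\Phi(g)=\sum_m\lambda_m(\delta-\norm{(I-P)y_m}^2)$. So it is enough to bound $\Pr[\Phi(g)>0]$ from below.

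Let $g'\sim\cN(0,I+bP)$ with $b=a/(1-a)\le1/2$. Then $\E\ip{g'}h^{2t}=(2t-1)!!\,(1-a)^{-t}W$, whence $\E\Phi(g')>0$.
The variable $\Psi=\Phi(g')-\E\Phi(g')$ is a Gaussian polynomial of degree at most $2t$, so
$\E\Psi^4\le9^{2t}(\E\Psi^2)^2$ by hypercontractivity \cite{odonnell}. Unless $\Psi=0$, H\"older's inequality gives
\[
\Pr[\Psi\ge0]\ \ge\ \frac{(\E|\Psi|)^2}{4\E\Psi^2}\ \ge\ \frac{(\E\Psi^2)^2}{4\E\Psi^4}.
\]
In either case $\Pr[\Phi(g')>0]\ge9^{-2t}/4$. The density of $g'$ with respect to $g$ has second moment
$(1-b^2)^{-\mathrm{rank}(P)/2}\le2^t$. By Cauchy--Schwarz, $\Pr[\Phi(g)>0]\ge2^{-t}\Pr[\Phi(g')>0]^2$.
\end{proof}

The rounding does not need to know $P$. Repeating it $2^{O(t)}\log(2/p)$ times gives a list that contains a good vector
with probability at least $1-p$.

In the remaining lemmas we assume that a number $B\ge1$ is known with
\begin{equation}\label{eq:B}
\norm{\Delta_j}_F\le B\quad\text{for all }j .
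\end{equation}
Call a procedure \emph{cheap} if, for every $p\in(0,1)$, it succeeds with probability at least $1-p$ using
\[
(D/p)^{O(1)}\,(e^{\kappa\ell}B)^{O(\kappa^2\ell)}
\]
fresh samples and operations. Moments of $\mu$ of order at most four, with or without a factor $\cos\ip vx$, can be
estimated to Frobenius error $\epsilon$ from $(D/\epsilon p)^{O(1)}$ samples. We use this without further comment.

\begin{lemma}\label{lem:test}
Given $v$ and $\tau>0$, there is a cheap test that accepts if $q(v)\le(1-\eta)\tau$ and rejects if $q(v)>\tau$.
\end{lemma}
\begin{proof}
Put $b=\eta^{-1}\log(4/\alpha)$. We have
$\E\cos(\sqrt{2b/\tau}\,\ip vx)=\sum_jw_je^{-bq_j(v)/\tau}$. This is at least $4e^{-b}$ in the first case and at most
$e^{-b}$ in the second. Estimate it to within $e^{-b}$, and accept if the estimate exceeds $2e^{-b}$.
\end{proof}

By a union bound, testing every member of a cheaply produced list is also cheap.

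\begin{lemma}\label{lem:reduce}
For $\epsilon\in(0,1)$ with $\log(1/\epsilon)=O(\kappa\ell)$, one can cheaply find a subspace $V_0$ of dimension
$(B/\alpha\epsilon)^{O(1)}$ such that $\norm{\Delta_jv}\le\epsilon$ for all $j$ and all unit $v\perp V_0$.
\end{lemma}
\begin{proof}
Let $T$ be the symmetric tensor of order four with
\[
T(v,v,v,v)=\tfrac13\E\ip vx^4-(v^T\bar\Sigma v)^2=\sum_jw_j(v^T\Delta_jv)^2 .
\]
It is the symmetrization of $\sum_jw_j\Delta_j\otimes\Delta_j$, so $\norm T_F\le B^2$. Estimate it to Frobenius error
$\epsilon_1=\alpha^2\epsilon^4/16$ and view the estimate as a $D\times D^3$ matrix. Let $V_0$ be spanned by the left
singular vectors with singular value above $\epsilon_1$. Then $\dim V_0\le(B^2/\epsilon_1+1)^2$.

A unit $v\perp V_0$ has $\norm{T(v,\cdot,\cdot,\cdot)}_F\le2\epsilon_1$. In particular
$\sum_jw_j(v^T\Delta_jv)^2\le2\epsilon_1$. For every unit $u$,
\[
3T(v,v,u,u)=\sum_jw_j\big[(v^T\Delta_jv)(u^T\Delta_ju)+2(u^T\Delta_jv)^2\big].
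\]
Since $|u^T\Delta_ju|\le1$, we get
$2\alpha(u^T\Delta_jv)^2\le6\epsilon_1+\sqrt{2\epsilon_1}\le8\sqrt{\epsilon_1}=2\alpha\epsilon^2$.
\end{proof}

The next lemma finds a starting point for the descent.

\begin{lemma}\label{lem:start}
Suppose $\bar\Sigma\succeq\frac14\tau_*I$. One can cheaply produce a list of unit vectors which, if some
$\cS_j\ne\R^D$, contains a $v$ with $q(v)\le\tau_*/2$.
\end{lemma}
\begin{proof}
Put $a=1/(6\kappa)$, $\delta=\tau_*/2$, $t=\lceil\ell/(a\delta)\rceil=O(\kappa^2\ell)$ and $\epsilon=\tau_*/(32t)$. Take
$V_0$ from Lemma \ref{lem:reduce} and an estimate $\hat\Sigma$ within $\epsilon$ of $\bar\Sigma$. Let
$V=\hat\Sigma^{-1}V_0$ and $n=\max(2,\dim V)$. Let $r\ge1$ be the largest codimension of the subspaces, attained by
$\cS_i$.

A unit $u\in\cS_i^\perp$ has $\bar\Sigma u=-\Delta_iu$, so $\hat\Sigma u$ is within $2\epsilon$ of $V_0$. As
$\norm{\hat\Sigma^{-1}}\le8/\tau_*$, the vector $u$ is within $1/(2t)$ of $V$. Thus the orthogonal projection $U$ of
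$\cS_i^\perp$ to $V$ has dimension $r$, and all its principal angles with $\cS_i^\perp$ have sine at most $1/(2t)$.
Since $R_i\succeq K_i$,
\begin{equation}\label{eq:U}
y^TR_iy\ge1-\frac1{4t}\quad\text{for all unit }y\in U .
\end{equation}
We claim that for a suitable $\cH$ we have $F_0=\Omega\sum_jw_jp_j$, with $p_j\ge0$ on $\cH$ and
\begin{equation}\label{eq:claim}
\Omega\ge t^tn^{-2t},\qquad \max_{\cH}p_i\ge\tfrac34,\qquad p_j\sqsubseteq(1-a\zeta_j)^t .
\end{equation}
Here $\zeta_j=\norm{(I-P_j)h}^2$ for an orthogonal projector $P_j$ of rank at most $t$.

First, suppose $r<t$. Take $\cH$ of type (a), with $\Omega=(2t-1)!!\ge(t/e)^t$, $p_j=(h^TR_jh)^t$ and $P_j=K_j$. The
bound on $\max p_i$ follows from \eqref{eq:U}. The last relation follows from
$0\sqsubseteq h^TR_jh\sqsubseteq1-\zeta_j/\kappa\sqsubseteq1-a\zeta_j$.

Second, suppose $r\ge t$. Take $\cH$ of type (b) with rank $r$. Let $P_j$ project $\R^{D\times D}$ onto the span of the
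matrix $K_j$. With $\psi(s)=\prod_{m=0}^{t-1}(s+2m)$, put
\[
\Omega=r^{-t/2}\psi(r),\qquad p_j=\frac1{\psi(r)}\,\E_{y\sim\cN(0,R_j)}(y^TQy)^t .
\]
Then $\Omega\ge1\ge t^tn^{-2t}$, because $t\le r\le n$. Since $\psi(r)=\E(\chi_r^2)^t$, the projector $Q$ onto $U$ gives
$p_i\ge(1-1/(4t))^t\ge3/4$ by \eqref{eq:U}.

To bound $p_j$, let $H=R_j^{1/2}QR_j^{1/2}$. On $\cH$ we have $H=G_1^TG_1$ and $I-H=G_2^TG_2$, where
\[
G_1=QR_j^{1/2},\qquad G_2=\begin{bmatrix}\Sigma_j^{1/2}\\ (I-Q)R_j^{1/2}\end{bmatrix}.
\]
For $m\ge1$ write $H^m=G^TG$, with $G=H^{m/2}$ or $G=G_1H^{(m-1)/2}$ according to parity. Then $\tr H^m=\norm G_F^2$ and
$\tr H^m-\tr H^{m+1}=\norm{GG_2^T}_F^2$. Hence $0\sqsubseteq\tr H^m\sqsubseteq\tr H$, using squares of polynomials of
degree at most $m$.

By Wick's formula, $\E(y^TQy)^t$ is a sum over pairings. Each pairing contributes a product of traces $\tr H^m$, one
for each of its cycles, and the exponents add up to $t$. Replacing every trace by $s$ turns the sum into $\psi(s)$, as
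one sees by taking for $H$ an identity matrix of any size $s$. Therefore $p_j\sqsubseteq\psi(\tr H)/\psi(r)$. Next,
\[
r-\tr H=\tr Q\Sigma_j\ \sqsupseteq\ \frac{\tr Q(I-K_j)}{\kappa}
=\frac{\norm{Q-K_j}_F^2+r-\mathrm{rank}(K_j)}{2\kappa}\ \sqsupseteq\ \frac{r\zeta_j}{2\kappa}.
\]
The last step uses the maximality of $r$ and $\norm{Q-K_j}_F^2=r\zeta_j+\norm{P_jQ-K_j}_F^2$. For $m<t\le r$ we have
$r+2m\le3r$, and so $0\sqsubseteq\tr H+2m\sqsubseteq(r+2m)(1-a\zeta_j)$. Multiplying over $m$ proves \eqref{eq:claim}.

Now apply Lemma \ref{lem:opt} with $v=0$ and accuracy parameter $\alpha n^{-2t}/5$. By \eqref{eq:claim},
$\pE\sum_jw_jp_j\ge\frac34\alpha-\frac15\alpha>\alpha/2$. So some $j$ has
$\pE(1-a\zeta_j)^t>\alpha/2\ge e^{-a\delta t}$. Lemma \ref{lem:round} gives a list containing a unit $y$ with
$\norm{(I-P_j)y}^2<\delta$. For type (a) this implies $q_j(y)<\delta$. For type (b), $y$ is a matrix with
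$\norm{(I-K_j)y}_F^2<\delta\norm y_F^2$, so one of its columns, once normalized, has $q_j<\delta$. As $r$ is unknown, we
run type (a), and type (b) for every rank from $t$ to $\dim V$, and merge the lists. This is cheap because
$n\le(e^{\kappa\ell}B)^{O(1)}$.
\end{proof}

The last lemma is the descent step. The component that it improves may change from one call to the next.

\begin{lemma}\label{lem:descent}
Given $v$ and $\tau>0$ with $q(v)\le\tau$, one can cheaply find $v'$ with
\[
q(v')\le(1-\eta)\tau,\qquad \norm{v'-v}\le\tfrac12\sqrt{\tau/\kappa}.
\]
\end{lemma}
\begin{proof}
Put $t=\lceil24\ell\rceil$. The statement is homogeneous, so we rescale $v$ and assume $\tau=6144\kappa^2t$. We build a
list of vectors within distance $\theta=\frac12\sqrt{\tau/\kappa}$ of $v$, one of which has $q\le(1-2\eta)\tau$. Lemma
\ref{lem:test} at level $(1-\eta)\tau$ then selects $v'$. The list includes $v$, so in the analysis we may assume
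$q(v)\ge\frac34\tau$. Write
\[
q_j=q_j(v),\quad z_j=\Sigma_jv,\quad \omega_j=w_je^{-q_j/2},\quad c_j=\omega_j\norm{z_j}^{2t},\quad c=\max_jc_j .
\]
By \eqref{eq:problem},
\begin{equation}\label{eq:z}
q_j\ \ge\ \norm{z_j}^2\ \ge\ \frac{q_j}{\kappa}\ \ge\ \frac{3\tau}{4\kappa}\ \ge\ 2t\cdot48^2 .
\end{equation}

First, we show that
\begin{equation}\label{eq:near}
c_j\ge e^{-t/12}c\quad\Longrightarrow\quad q_j\le(1+2\eta)\tau .
\end{equation}
Let $i$ satisfy $q_i=q(v)$. Then $c\ge c_i\ge\alpha e^{-\tau/2}(3\tau/4\kappa)^t$, and $\alpha\ge e^{-t/24}$. So the
hypothesis in \eqref{eq:near} gives $e^{-q_j/2}q_j^t\ge e^{-\tau/2}(\tau/2\kappa)^t$. If $q_j\ge\tau$, it follows that
\[
\frac{q_j-\tau}2\le t\log\frac{q_j}\tau+t\log(2\kappa)\le\frac{q_j-\tau}4+\kappa t .
\]
Thus $q_j\le\tau+4\kappa t\le(1+2\eta)\tau$.

Second, we find a small subspace that nearly contains $z_{j^*}$, where $c_{j^*}=c$. Put $f=\sum_j\omega_j$ and
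$\epsilon=\alpha(2\kappa)^{-t}$. We have $\omega_i\ge\alpha f$. By \eqref{eq:z} and \eqref{eq:near},
$\norm{z_{j^*}}^2\le2\kappa\norm{z_i}^2$. Hence $c_{j^*}\ge c_i$ gives $\omega_{j^*}\ge\epsilon f$. Take $V_0$ from Lemma
\ref{lem:reduce} for this $\epsilon$, and estimate the matrix
\[
\E\big[\cos\ip vx\,(\bar\Sigma-xx^T)\big]=\sum_j\omega_j(z_jz_j^T-\Delta_j)
\]
to within $\epsilon\alpha e^{-\tau/2}\le\epsilon f$. After compression to $V_0^\perp$, the estimate is within
$2\epsilon f$ in operator norm of $\sum_j\omega_jz_jz_j^T$, which has rank at most $k$. Let $V$ be spanned by $V_0$ and
the top $\lfloor1/\alpha\rfloor$ eigenvectors of the compressed estimate, or all of them if there are fewer. By Weyl's
inequality, each unit $y\perp V$ has $\sum_j\omega_j\ip{y}{z_j}^2\le4\epsilon f$. Therefore
\begin{equation}\label{eq:dist}
\mathrm{dist}(z_{j^*},V)^2\le4 .
\end{equation}

Third, we optimize over the unit sphere $\cH$ of $V$. Let $s_j=\ip{z_j}h^2/\norm{z_j}^2$ and $\zeta_j=1-s_j$. By
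\eqref{eq:M}, $F_v=\sum_jc_jp_j$, where
\[
p_j=\sum_{m=0}^t\binom{2t}{2m}\frac{(2m-1)!!}{\norm{z_j}^{2m}}\,s_j^{t-m}(h^TR_jh)^m\ \ge\ s_j^t .
\]
So \eqref{eq:z} and \eqref{eq:dist} give $\max_{\cH}F_v\ge0.99c$. For an upper bound, put $\rho=1/48$. For $s\in[0,1]$,
\[
(\sqrt s+\rho)^2\le(1+\rho)(s+\rho)\le e^{1/24}\Big(1-\frac{1-s}3\Big).
\]
Using $(2m-1)!!\le(2t)^m$, \eqref{eq:z} and the two rules, we obtain
\[
p_j\ \sqsubseteq\ \sum_{m=0}^t\binom{2t}{2m}\rho^{2m}s_j^{t-m}\ \sqsubseteq\ e^{t/24}(1-\zeta_j/3)^t .
\]
Since $c\ge\alpha e^{-\tau/2}t^t$, Lemma \ref{lem:opt} with accuracy parameter $\alpha e^{-\tau/2}/4$ gives
$\pE F_v>c/2$. There are at most $1/\alpha$ components, so some $j$ satisfies
\[
\frac{c_j}{c}\cdot\pE(1-\zeta_j/3)^t>\frac\alpha2\,e^{-t/24}\ge e^{-t/12}.
\]
Both factors lie in $[0,1]$, so each exceeds $e^{-t/12}$. For the first factor, \eqref{eq:near} gives
$q_j\le(1+2\eta)\tau$. For the second, Lemma \ref{lem:round} with $a=1/3$ and $\delta=1/4$ gives a list containing a unit
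$y$ with $\ip y{z_j}^2>\frac34\norm{z_j}^2$. By \eqref{eq:z}, $|\ip y{z_j}|\ge\frac34\sqrt{\tau/\kappa}$. For one choice
of sign,
\[
q_j(v\pm\theta y)\le q_j-2\theta|\ip y{z_j}|+\theta^2\le q_j-\frac{\tau}{2\kappa}\le(1-2\eta)\tau .
\]
So we list $v\pm\theta y$ for all the rounded vectors $y$. Every step is cheap, because $\tau=O(\kappa^2\ell)$ and
$\dim V\le(e^{\kappa\ell}B)^{O(1)}$.
\end{proof}

We now assemble the algorithm. The descent starts at or below the scale of the least eigenvalue of $\bar\Sigma$. For
this reason a fixed number of steps is enough, however small the angles are.

\begin{proof}[Proof of Theorem \ref{thm}]
Put $\Gamma=100N_0/\alpha$. For a nonempty $J\subseteq\{1,\dots,k\}$, let $\mu_J$ be $\mu$ conditioned on the label lying
in $J$. Its weights are still at least $\alpha$. A \emph{cut} of $J$ is a rule sending points left or right, for which
$J$ has a partition into two nonempty sets such that a fresh sample from any component goes to the wrong side with
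probability at most $1/\Gamma$. Steps 1--4 use samples from $\mu_J$. They return the subspace if $|J|=1$, and a cut
otherwise. In these steps $w_j$, $\bar\Sigma$, $\Delta_j$ and $q$ refer to $\mu_J$.

\emph{Step 1: the span.} Draw enough samples that each component appears $D$ times. Almost surely they span
$\cS_J=\sum_{j\in J}\cS_j$. Pass to orthonormal coordinates on $\cS_J$. The conditions in \eqref{eq:problem} are
preserved, and $\bar\Sigma$ is now invertible.

\emph{Step 2: distant covariances.} Put $\gamma=4\log(2\Gamma)$ and $b=400\gamma/\alpha^3$. For symmetric $U$ with
$\norm U_F=1$,
\[
\mathrm{Var}(x^TUx)=\sum_jw_j\ip U{\Delta_j}^2+2\sum_jw_j\tr\big((U\Sigma_j)^2\big),
\]
and the last term lies in $[0,2]$. Estimate this quadratic form in $U$ to within $1$. If the top eigenvalue of the
estimate is at most $b^2+3$, then \eqref{eq:B} holds with $B=\sqrt{(b^2+4)/\alpha}$, and we go to Step 3.

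Otherwise the top eigenvector $U$ has $|\ip U{\Delta_j}|>b$ for some $j$. As $\sum_jw_j\Delta_j=0$, the numbers
$\ip U{\Delta_j}$ include one above $\alpha b$ and one below $-\alpha b$. Estimate $\ip U{\bar\Sigma}$ to within $1$, and
choose $\theta$ uniformly within $\alpha b/4$ of the estimate. Then values $\ip U{\Sigma_j}$ occur on both sides of
$\theta$. Except with probability $4\gamma k/(\alpha b)\le\alpha/100$, none is within $\gamma$ of $\theta$. A standard
normal $g$ satisfies $\E e^{s(g^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. Hence, for $x\sim\cN(0,\Sigma_j)$,
\[
\E\exp\big(\pm(x^TUx-\ip U{\Sigma_j})/4\big)\le e^{1/8}<2 .
\]
So comparing $x^TUx$ with $\theta$ errs with probability at most $2e^{-\gamma/4}=1/\Gamma$. We return this cut.

\emph{Step 3: the start.} Since $\Sigma_j\preceq\bar\Sigma/\alpha$, we have
$\E\norm{\bar\Sigma^{-1/2}x}^4\le3(D/\alpha)^2$. So a cheap sample covariance satisfies
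$\frac12\bar\Sigma\preceq\hat\Sigma\preceq2\bar\Sigma$, however ill-conditioned $\bar\Sigma$ is. Let $\lambda$ be the
least eigenvalue of $\hat\Sigma$, and put $\tau_0=\min(2\lambda,\tau_*)$. Then
\begin{equation}\label{eq:floor}
\bar\Sigma\succeq\tfrac14\tau_0I .
\end{equation}
We look for a unit $v_0$ with $q(v_0)\le\tau_0$. If $2\lambda\le\tau_*$, an eigenvector for $\lambda$ will do, because
$q(v_0)\le v_0^T\bar\Sigma v_0\le2\lambda$. Otherwise, we test the list of Lemma \ref{lem:start} at level $\tau_*$ and
take any accepted vector.

If $|J|\ge2$, some $\cS_j$ is a proper subspace of $\cS_J$, so we find $v_0$. If $|J|=1$, then $q\ge1/\kappa>\tau_*$ on
unit vectors, so we find none. In that case we return $\cS_J$.

\emph{Step 4: the descent.} Put $L=\lceil100/\alpha^2\rceil$ and $m=\lceil\eta^{-1}\log(16\Gamma^{4L})\rceil$. Starting
from $v_0$, apply Lemma \ref{lem:descent} with $\tau=(1-\eta)^s\tau_0$ for $s=0,\dots,m-1$. The total distance travelled
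is at most
\[
\tfrac12\sqrt{\tau_0/\kappa}\ \sum_{s\ge0}(1-\eta)^{s/2}\le8\sqrt{\kappa\tau_0}\le\tfrac12 .
\]
So the final vector $v$ has $\norm v\ge1/2$. With \eqref{eq:floor} this gives
\[
\min_jq_j(v)\le\frac{\tau_0}{16}\,\Gamma^{-4L},\qquad \max_jq_j(v)\ge v^T\bar\Sigma v\ge\frac{\tau_0}{16}.
\]
Choose $\theta$ uniformly among the numbers $\frac{\tau_0}{16}\Gamma^{2-4l}$, $l=1,\dots,L$. The corresponding intervals
$(\theta/\Gamma^2,\theta\Gamma^2)$ are disjoint and lie between the two bounds above. Except with probability
$k/L\le\alpha/100$, the chosen interval contains no $q_j(v)$.

In that case, comparing $\ip vx^2$ with $\theta$ is a cut. A component with $q_j(v)\le\theta/\Gamma^2$ errs with
probability at most $\Gamma^{-2}$, by Markov's inequality. A component with $q_j(v)\ge\theta\Gamma^2$ errs with
probability at most $\Pr[|g|\le1/\Gamma]\le1/\Gamma$. Both kinds occur.

\emph{Step 5: the recursion.} Start with $J=\{1,\dots,k\}$ and recurse on both sides of every cut. To supply a node with
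samples, read unused columns among the first $N_0$, and keep those that the cuts route to it.

For the analysis, consider the ideal run in which columns are routed by their true labels, stopped at its first
failure. Each node then receives independent samples from its $\mu_J$. There are fewer than $2k$ nodes, and $O(m/\alpha)$
calls to cheap procedures. Take $p$ to be a small constant times $\alpha/m$. Then all calls succeed except with
probability $0.01$. The random thresholds at the at most $k-1$ cuts fail with total probability at most $0.01$.

Both $m$ and $B$ are at most $(\kappa\alpha^{-1}\log N_0)^{O(1)}$. Also $(\log N_0)^s\le(2s)^s\sqrt{N_0}$ for all $s>0$.
So the total number of samples and operations in all calls is at most
\[
D^{O(1)}e^{O(\kappa^3\ell^2)}(\log N_0)^{O(\kappa^2\ell)}\ \le\ D^{O(1)}e^{O(\kappa^3\ell^2)}\sqrt{N_0},
\]
with constants that do not depend on $C$. For large $C$ this is at most $\alpha N_0/100$. Each column read is kept with
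probability at least $\alpha$. By Markov's inequality, the columns run out with probability at most $0.01$.

When a column is read, it is independent of the existing cuts, and it meets at most $k$ of them. So the real run departs
from the ideal run with probability at most $kN_0/\Gamma\le0.01$. Altogether, with probability at least $0.96$, the leaves
return exactly $\cS_1,\dots,\cS_k$.

Finally, assign each column to the subspace of least dimension that contains it. Almost surely a sample from component
$j$ lies in $\cS_i$ only if $\cS_j\subseteq\cS_i$, so all labels are correct. Routing and labelling cost $O(kD^2)$
operations per column. A run that exceeds the stated budget is aborted.
\end{proof}

\section{Conclusion}
The closed form of problem \eqref{eq:lrr} ties exact block structure to independent subspaces. Theorem \ref{thm} shows
that, for well-conditioned Gaussian data, segmentation in quasi-polynomial time needs only that the subspaces be
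distinct. The central step is Lemma \ref{lem:descent}. Centered Gaussians enter \eqref{eq:M} with positive weights, so
the other components cannot cancel the contribution of the one with the least variance, and moments of logarithmic order
are enough to find a descent direction.

The result is theoretical, and the constants are large. It assumes noiseless data, and it is quasi-polynomial only while
$\kappa$ is polylogarithmic. We do not know whether the dependence on $\kappa$ can be removed, or whether $k^{O(\log k)}$
can be replaced by $k^{O(1)}$.

\end{document}
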